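# The Critical Temperature of Risk-Averse Mean-Field Games with Uncertain Initial Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean-field risk-averse quantal response equilibrium (MF-RQE) of Jeloka, Guan and Tsiotras describes boundedly rational agents who are averse to uncertainty in the initial population distribution. Its convergence guarantees require a sufficiently large, unspecified temperature $\alpha$. For entropic risk with parameter $\tau$ and entropy regularization, we determine the worst-case temperature needed, up to an absolute factor. With horizon $T\ge2$, rewards in $[0,R]$, and Lipschitz constants $L\ge R$ for the rewards and $\ell$ for the dynamics, it is
$$A=L(1+\tau RT)\sum_{t=0}^{T-2}(1+\ell)^t .$$
If $\alpha\ge45A$, the MF-RQE is unique and fixed-point iteration converges geometrically, whatever the numbers of states, actions and initial distributions. If $\alpha\le10^{-4}A$, each conclusion can fail. For games with one decision, uncoupled dynamics and $L=R$, we find a computational transition at $\alpha\sim\tau R^2T^2/16$ as $T\to\infty$. Above it the iteration contracts, and below it approximating an MF-RQE is PPAD-hard. When the horizon and the number of initial distributions are part of the input, hardness holds for every fixed positive rational pair $(\alpha,\tau)$, even with linear congestion rewards.

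## 1 Introduction

A mean-field equilibrium is usually computed for one initial distribution and may perform poorly from another. Jeloka et al. [2026a] therefore let agents minimize a convex risk over a set of initial distributions, plus a regularizer weighted by a temperature $\alpha$. Their Theorems 3 and 4 state that fixed-point iteration (FPI) and fictitious play converge to the resulting MF-RQE once $\alpha$ is large enough.

A high temperature makes agents insensitive to their rewards, so the value of these guarantees depends on how large $\alpha$ must be. There is reason to hope that risk aversion helps. In finite games, Mazumdar et al. [2024] obtain tractability from a condition on risk aversion and temperature that does not involve the payoffs.

We show that aversion to the initial distribution has the opposite effect. For uncoupled dynamics and fixed $R,L,\tau$, the necessary temperature grows as $T^2$, whereas order $T$ suffices in the risk-neutral limit. The cause is hedging: a risk-averse agent responds even to a change in the population that affects all of its actions equally.

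All results concern entropic risk, and Theorems 2 and 4 use entropy regularization. We contribute: 1) uniqueness and convergence at temperatures of order $A$, for a class of regularizers that includes entropy and the log-barrier; 2) examples that match this bound up to an absolute factor for all $T\ge2$, $L\ge R$, $\ell$ and $\tau$; 3) the exact leading constant of the transition to PPAD-hardness in one-decision games with $L=R$; 4) hardness for linear congestion rewards, and for coupled dynamics at temperatures exponential in $T$.

## 2 Related Work

**Contraction in Regularized MFGs.** Cui and Koeppl [2021] and Guan et al. [2022] prove contraction at high temperature for risk-neutral agents. Aydın and Başar [2026] give explicit sufficient conditions in terms of Lipschitz constants. Jeloka et al. [2026b] obtain a sufficient temperature linear in the horizon for a different robust model, with uncoupled dynamics, separable rewards and one ex ante objective.

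The closest work is Jeloka et al. [2026a]. Its key estimate (Lemma 7) compares two gradients while holding the Gibbs weights of the initial distributions fixed, so $\tau$ does not enter the constant. Theorem 2 below shows that the variation of these weights cannot be dropped. We know of no earlier lower bound on the temperature for MF-RQE.

**Risk Aversion and Complexity.** Gérard et al. [2018] show that risk-averse market equilibria need not be unique. Sensitivity of risk measures to loss levels also appears in the sufficient contraction conditions of Tao and Xu [2026] for Bayesian games. Yardim et al. [2024] prove PPAD-hardness for unregularized, non-monotone MFGs. Our congestion instances are regularized and monotone, and their risk-neutral versions are convex programs. We reduce from the Pure-Circuit problem of Deligkas et al. [2022].

**Martingale Methods.** The upper bound borrows the law of total variance for MDPs [Azar et al., 2013], contraction in a BMO norm [Tevzadze, 2008], and the stability of such norms under a change of measure [Kazamaki, 1994]. The additional difficulty is that the feared initial distribution changes with the time and the state. Lemma 2 controls this with no loss in the number of initial distributions.

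## 3 Notation

We write $\mathcal P(E)$ for the distributions on a finite set $E$ and $d_{\rm TV}$ for half the $\ell_1$ distance. Markov policies are compared by $d_\Pi(\pi,\pi')=\max_{t,x}d_{\rm TV}(\pi_t(\cdot|x),\pi'_t(\cdot|x))$. At a given time and state, $\langle\cdot,\cdot\rangle_\pi$ and $\|\cdot\|_\pi^2$ denote covariance and variance over an action drawn from $\pi_t(\cdot|x)$.

## 4 Problem Formulation

### 4.1 Mean-Field Games

The state and action sets $\mathcal X,\mathcal U$ are finite, and $t\in\{0,\dots,T-1\}$ with $T\ge2$. The rewards are $r_t(x,u,\mu)$ and the transition kernels are $f_t(\cdot|x,u,\mu)$.

**Assumption 1.** Rewards lie in $[0,R]$. There are $L\ge R>0$ and $\ell\ge0$ such that
$$|r_t(x,u,\mu)-r_t(x,u,\mu')|\le L\,d_{\rm TV}(\mu,\mu'),\qquad d_{\rm TV}\big(f_t(\cdot|x,u,\mu),f_t(\cdot|x,u,\mu')\big)\le\ell\,d_{\rm TV}(\mu,\mu').$$

After a shift of the rewards, every game of Jeloka et al. [2026a] satisfies this with $R=2R_{\max}$, $L=\max(L_r,R)$ and $\ell=L_f/2$. We set
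$$\lambda=1+\ell,\qquad G=\sum_{t=0}^{T-2}\lambda^t,\qquad H=RT,\qquad S=R(T-1),\qquad A=LG(1+\tau H).$$

### 4.2 Risk Aversion and Bounded Rationality

The initial distribution is $\mu_0^k$ with probability $w_k>0$, where $k$ ranges over finitely many *scenarios*. A *profile* $\mu=(\mu_t^k)$ consists of one sequence of distributions per scenario, starting at $\mu_0^k$. A policy induces the profile $\mathcal B_{\rm prop}(\pi)$ through
$$\mu_{t+1}^k=\sum_{x,u}\mu_t^k(x)\,\pi_t(u|x)\,f_t(\cdot|x,u,\mu_t^k).$$

The best response $\pi=\mathcal B_{\rm opt}(\mu)$ is defined backward from $V_T^k=0$ by
$$Q_t^k(x,u)=r_t(x,u,\mu^k_t)+\sum_{x'}f_t(x'|x,u,\mu_t^k)V^k_{t+1}(x'),$$
$$\pi_t(\cdot|x)=\arg\min_{p\in\mathcal P(\mathcal U)}\ \frac1\tau\log\sum_kw_ke^{-\tau\,p\cdot Q_t^k(x,\cdot)}+\alpha\nu(p),\tag{1}$$
and $V_t^k(x)=\pi_t(\cdot|x)\cdot Q^k_t(x,\cdot)$, where $\alpha,\tau>0$. The *Gibbs weights* at $(t,x)$ are $\beta_k\propto w_ke^{-\tau V^k_t(x)}$, and $\mathbb E_\beta$ averages over scenarios with these weights.

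**Definition 1** (Jeloka et al. [2026a]). An MF-RQE is a fixed point of $\Phi=\mathcal B_{\rm opt}\circ\mathcal B_{\rm prop}$, together with its profile. The error of a policy is $\Delta(\pi)=d_\Pi(\pi,\Phi(\pi))$.

FPI is the iteration $\pi^{j+1}=\Phi(\pi^j)$. Fictitious play is $\pi^{j+1}=\omega\pi^j+(1-\omega)\Phi(\pi^j)$ for a fixed $\omega\in[0,1)$.

**Assumption 2.** The regularizer $\nu$ is convex and lower semicontinuous. In the interior of the simplex it is $C^2$, and $\nabla^2\nu(p)[d,d]\ge\sum_ud(u)^2/p(u)$ whenever $\sum_ud(u)=0$.

This holds for both regularizers used by Jeloka et al. [2026a]: the entropy $\sum_up(u)\log p(u)$ and the log-barrier $-\sum_u\log p(u)$.

**Motivating Example.** Take entropy regularization, actions $u=\pm1$, and two equally likely scenarios with $Q^1(u)=C-bu+a$ and $Q^2(u)=C+bu-a$. A risk-neutral agent ignores $a$. Under (1), the mean action $m$ solves
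$$\alpha\operatorname{artanh}m=b\tanh\big(\tau(a-bm)\big),\qquad\text{so}\qquad \frac{dm}{da}\Big|_{a=0}=\frac{\tau b}{\alpha+\tau b^2}.\tag{2}$$
At $b=\sqrt{\alpha/\tau}$ the slope is $\frac12\sqrt{\tau/\alpha}$. The worst-case sensitivity thus decays as $\alpha^{-1/2}$ rather than $\alpha^{-1}$, for as long as the reward range allows this choice of $b$.

## 5 The Critical Temperature

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $\alpha\ge45A$. Then the MF-RQE $\pi^*$ is unique, and FPI satisfies $d_\Pi(\pi^j,\pi^*)\le2^{-j}$ from every initial policy. With entropy regularization and $\alpha\ge100A$, fictitious play also converges geometrically from every initial policy.*

**Theorem 2.** *Use entropy regularization. For all $T\ge2$, $L\ge R>0$, $\ell\ge0$, $\tau>0$ and $0<\alpha\le10^{-4}A$, there are two games satisfying Assumption 1 such that:*

1. *the first has more than one MF-RQE;*
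2. *in the second, FPI started at the uniform policy enters a cycle of length two.*

*Each game has ten states, two actions and two scenarios.*

The worst-case threshold is therefore $\Theta(A)$ with absolute constants. In particular, no temperature suffices for all $\tau$ at once.

**Remark 1.** Jeloka et al. [2026a] leave continuous sets of initial distributions open. Theorem 1 holds for any Borel prior on $\mathcal P(\mathcal X)$, with the same proof. Profiles become Borel functions of $k$ under the supremum norm, and sums over $k$ become integrals. The integrands and their derivatives are uniformly bounded, which justifies differentiation.

**Remark 2.** Strong convexity alone cannot replace Assumption 2. Take one scenario, $\mathcal X=\mathcal U=\{0,1\}$, $\nu(p)=p(1)^2$ and $T=2n$. Agents start at $0$. Before time $n$, action $1$ moves them to the absorbing state $1$. From time $n$ on, that state pays $R\mu(1)$, and all other rewards are zero. Then $\Phi$ sends $z=\mu_n(1)$ continuously to $Rn^2z/(2\alpha)+O(z^2)$. There is thus an equilibrium besides $z=0$ whenever $\alpha<RT^2/8$, although $A\le2RT$ for $\tau\le1/H$.

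## 6 Computing MF-RQE

We next ask whether another algorithm can work at lower temperatures. Call a game *one-decision* if $\ell=0$ and neither $r_t$ nor $f_t$ depends on the action for $t\ge1$.

**Theorem 3.** *In a one-decision game satisfying Assumptions 1 and 2, with $\alpha>1/\tau$, the map $\Phi$ is Lipschitz in $d_\Pi$ with constant $\frac14L(T-1)\sqrt{\tau/(\alpha-1/\tau)}$. It is therefore a contraction if*
$$\alpha>\frac{\tau L^2(T-1)^2}{16}+\frac1\tau .$$

In the next theorem, the input is a game satisfying Assumption 1, including its horizon and scenarios. Rewards and transitions are given by formulas in rational constants, $+$, $\times$, $\min$ and $\max$.

**Theorem 4.** *Use entropy regularization and fix rationals $\tau>0$ and $L=R>0$. Let $\alpha=\alpha(T)$ be rational, bounded away from zero, and computable in time polynomial in $T$. Finding a policy with $\Delta(\pi)\le\varepsilon$ is PPAD-hard in each of the following cases.*

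1. *One-decision games, if $\limsup_{T\to\infty}16\alpha/(\tau S^2)<1$, with $\varepsilon=\varepsilon_0/\sqrt\alpha$.*
2. *One-decision games with $r_t(x,u,\mu)=R(1-\mu(x))$, if $\alpha\le10^{-5}\tau S^2$ for large $T$, with $\varepsilon=\varepsilon_0/\sqrt\alpha$.*
3. *Games with a fixed rational $\ell>0$, if $\alpha\le cA$ for large $T$, with $\varepsilon=\lambda^{-T}$.*

*Here $\varepsilon_0>0$ does not depend on the input, and $c>0$ depends only on $\tau,R,\ell$. The hard games have two actions, a uniform prior and $T=O(\log|\mathcal X|)$.*

Theorem 3 and case 1 show that the constant $1/16$ is exact. Case 2 includes every constant rational temperature. If the risk is replaced by an expectation, the equilibrium conditions of the games constructed for case 2 are the optimality conditions of the strictly convex program
$$\min_{\pi_0}\ \tfrac S2\|\bar\mu_1\|_2^2+\alpha\sum_i\bar\mu_0(i)\,\nu(\pi_0(\cdot|i)),\qquad \bar\mu=\sum_kw_k\mu^k,$$
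where $i$ ranges over the states at which the action matters. Their hardness is thus due to risk aversion.

## 7 Conclusions and Future Work

For entropic risk, entropy regularization and $L\ge R$, the worst-case temperature for uniqueness of MF-RQE and convergence of FPI is $\Theta(A)$. For fixed rational $\tau$, $\ell$ and $L=R$, no polynomial-time algorithm reaching inverse-polynomial accuracy improves its growth in $T$, unless PPAD is solvable in polynomial time. The exact constant for games with many decisions remains open. Our reductions use many scenarios, so they also leave open the computational threshold for a fixed number of scenarios.

## References

Aydın, U. and Başar, T. (2026). Variational contraction conditions for iterative algorithms in multi-population discrete-time regularized mean-field games. arXiv:2605.23906.

Azar, M. G., Munos, R., and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91.

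Cui, K. and Koeppl, H. (2021). Approximately solving mean field games via entropy-regularized deep reinforcement learning. *AISTATS*.

Deligkas, A., Fearnley, J., Hollender, A., and Melissourgos, T. (2022). Pure-Circuit: Strong inapproximability for PPAD. arXiv:2209.15149.

Gérard, H., Leclère, V., and Philpott, A. (2018). On risk averse competitive equilibrium. *Operations Research Letters*, 46(1).

Guan, Y., Zhou, M., Pakniyat, A., and Tsiotras, P. (2022). Shaping large population agent behaviors through entropy-regularized mean-field games. arXiv:2110.07469.

Jeloka, B., Guan, Y., and Tsiotras, P. (2026a). Robust mean-field games with risk aversion and bounded rationality. arXiv:2602.13353.

Jeloka, B., Ganguly, S., and Tsiotras, P. (2026b). Beyond nominal equilibria: Risk-averse multi-population mean-field games. arXiv:2610.09244.

Kazamaki, N. (1994). *Continuous Exponential Martingales and BMO*. Springer.

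Mazumdar, E., Panaganti, K., and Shi, L. (2024). Tractable equilibrium computation in Markov games through risk aversion. arXiv:2406.14156.

Tao, Y. and Xu, H. (2026). Risk-averse Bayesian games with an unknown type distribution: Bayesian learning, equilibrium analysis, and finite-sample guarantees. arXiv:2609.08274.

Tevzadze, R. (2008). Solvability of backward stochastic differential equations with quadratic growth. *Stochastic Processes and their Applications*, 118.

Yardim, B., Goldman, A., and He, N. (2024). When is mean-field reinforcement learning tractable and relevant? *AAMAS*.

## Appendix A: Proof of Theorem 1

Put $\gamma=1/\lambda$, $\bar\ell=\min(1,\ell)$ and $K=1+\tau H$. Profiles form a complete metric space of diameter at most $1$ under
$$\|\mu-\mu'\|=\max_{k,\;1\le t<T}\lambda^{-(t-1)}d_{\rm TV}(\mu_t^k,\mu_t'^k).$$

A kernel $P=(P_t)$ is *admissible* if each $P_t(\cdot|x,u)$ lies in the convex hull of $\{f_t(\cdot|x,u,\mu):\mu\in\mathcal P(\mathcal X)\}$. Any two admissible kernels differ by at most $\bar\ell$ in total variation. We write $P\psi(x,u)$ for the one-step expectation of $\psi$, and $P^\pi\psi(x)$ for its average under $\pi$. For a policy $\pi$ and functions $a_t(x)\ge0$, define
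$$\mathcal N(a)=\sup_{P\text{ admissible},\,t,\,x}\ \mathbb E^{\pi,P}\Big[\sum_{s=t}^{T-1}\gamma^{s-t}a_s(X_s)\,\Big|\,X_t=x\Big].$$
The map $a\mapsto\mathcal N(a^2)^{1/2}$ is a monotone norm and dominates $\max|a|$. Below, expectations of sums over $s\ge t$ are conditional on an arbitrary $X_t=x$.

We use one standard fact. In any MDP, the action values $Q$ of $\pi$ satisfy
$$\mathbb E\sum_{s\ge t}\|Q_s\|_\pi^2\le\operatorname{Var}(\text{total reward from time }t).\tag{3}$$
Indeed, the centered total reward is a sum of orthogonal martingale differences, which include the terms $Q_s(X_s,U_s)-V_s(X_s)$.

**Lemma 1.** *Let $a\ge0$.*

*(i) Under any admissible kernel, $\mathbb E\sum_{s\ge t}a_s\le8G^2T^{-2}\mathcal N(a)$.*

*(ii) Let $\psi_0,\dots,\psi_T$ take values in an interval of length $D$, and let $b\ge0$. If $a_t\le P^\pi\psi_{t+1}-\psi_t+\bar\ell b$ for all $t$ and all admissible $P$, then $\mathcal N(a)\le D+2b$.*

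*Proof.* (i) With $B_j=\sum_{s\ge j}\gamma^{s-j}a_s$, we have $\sum_{s\ge t}a_s=B_t+(1-\gamma)\sum_{j>t}B_j$. Its expectation is at most $J\mathcal N(a)$, where
$$J=1+(1-\gamma)(T-1)\le2+\ell(T-2).$$
Bernoulli's inequality gives $G\ge(T-1)(1+\ell(T-2)/2)\ge(T-1)J/2$. Since also $G\ge T-1\ge T/2$, we get $J\le8G^2/T^2$.

(ii) Shift $\psi$ into $[0,D]$. Summation by parts bounds $\sum_{s\ge t}\gamma^{s-t}(\psi_{s+1}-\psi_s)$ by $D$ along every path. Moreover $\bar\ell\sum_{s<T}\gamma^s\le2$. ∎

For the next lemma, let each scenario have rewards $r^k\in[0,R]$ and an admissible kernel $f^k$. Let $Q^k,V^k,\beta$ be the values and Gibbs weights of $\pi$, and let $\mathbb E^k$ denote expectation under $(\pi,f^k)$.

**Lemma 2.** *(i) If $a^k\ge0$ and $\mathbb E^k\sum_{s\ge t}a^k_s\le B$ for all $k,t,x$, then $\mathcal N(\mathbb E_\beta a^k)\le3eKB$.*

*(ii) $\tau^2\,\mathcal N(\mathbb E_\beta\|Q^k\|_\pi^2)\le11K^2$.*

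*Proof.* (i) We may assume $B>0$. Let $W_t^k=\tau V^k_t+B^{-1}\mathbb E^k\sum_{s\ge t}a^k_s\in[0,K]$. Rewards are nonnegative, so for every admissible $P$,
$$W_t^k-P^\pi W^k_{t+1}\ge a_t^k/B-\bar\ell K.$$
Let $\psi_t=\log\sum_kw_ke^{-W_t^k}\in[-K,0]$. The weights $\tilde\beta_k\propto w_ke^{-W^k_t}$ satisfy $\tilde\beta\ge\beta/e$. Convexity of log-sum-exp gives
$$P^\pi\psi_{t+1}-\psi_t\ge\mathbb E_{\tilde\beta}\big[W_t^k-P^\pi W^k_{t+1}\big]\ge\frac{\mathbb E_\beta a^k_t}{eB}-\bar\ell K.$$
Now apply Lemma 1(ii).

(ii) Put $h=\tau H$. For a vector $v=(v^k)$ with entries in $[0,H]$, let
$$c(v)=1+2h+\log\sum_kw_ke^{-\tau v^k}\in[1+h,\,1+2h].$$
Fix $(t,x)$ and write $z^k_u=\tau(V_t^k-Q_t^k(u))\ge-h$. Then $c(Q_t(u))=\log\mathbb E_\beta e^{c(V_t)+z^k_u}$, and every exponent is at least $1$. The function $(\log y)^2$ is concave for $y\ge e$. Hence
$$c(Q_t(u))^2\ge\mathbb E_\beta\big(c(V_t)+z_u^k\big)^2.$$
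Each $z^k$ has mean zero under $\pi$, so
$$\sum_u\pi_t(u|x)\,c(Q_t(u))^2\ge c(V_t)^2+\tau^2\,\mathbb E_\beta\|Q_t^k\|_\pi^2 .$$

Next, $PV^k_{t+1}\le Q_t^k+\bar\ell H$ for admissible $P$. Convexity and monotonicity of log-sum-exp give $Pc(V_{t+1})\ge c(Q_t)-\bar\ell h>0$. Therefore
$$P[c(V_{t+1})^2]\ge c(Q_t)^2-2\bar\ell h(1+2h).$$
Lemma 1(ii) with $\psi_t=c(V_t)^2$ now yields the bound $(3h^2+2h)+4h(1+2h)\le11K^2$. ∎

Take two profiles at distance $\delta$. Interpolate linearly, with parameter $\theta\in[0,1]$, between the rewards and kernels $(r^k,f^k)$ that they induce. Let $\pi^\theta$ solve (1) for the interpolated data.

By Assumption 2, the derivative of $\nu$ toward the center of the simplex tends to $-\infty$ at each boundary point. The minimizers are therefore interior and nondegenerate. By the implicit function theorem and backward induction, $\pi^\theta$ is $C^1$. Dots denote derivatives in $\theta$. Define
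$$\xi=\dot\pi/\pi,\qquad\eta=\|\xi\|_\pi,\qquad n=\mathcal N(\eta^2)^{1/2},$$
where $\mathcal N$ is formed with $\pi^\theta$. Note that $\xi$ has mean zero under $\pi$.

**Lemma 3.** *For every $\theta$, $\alpha n\le15A(\delta+n)$.*

*Proof.* Differentiating the value recursion shows that $\dot V^k$ is the value of $\pi$ under the kernel $f^k$ and the stage rewards
$$c_t^k=\dot r^k_t+\dot f_t^kV^k_{t+1}+\langle\xi_t,Q^k_t\rangle_\pi .$$
The corresponding action values differ from $\dot Q^k$ by a term that does not depend on the action.

The first two terms of $c^k_t$ vanish at $t=0$. For $t\ge1$, their sum has absolute value at most $\delta\lambda^{t-1}(L+\ell R(T-1-t))$. These bounds add up to at most $2LG\delta$, because
$$\sum_{t=1}^{T-1}\ell\lambda^{t-1}(T-1-t)=\sum_{j=1}^{T-2}(\lambda^j-1)\le G.$$
For the third term, Cauchy–Schwarz, Lemma 1(i) and (3) give
$$\mathbb E^k\sum_{s\ge t}\eta_s\|Q_s^k\|_\pi\le\frac{\sqrt8\,Gn}{T}\cdot\frac H2\le2LGn.$$
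Thus, with $y=2LG(\delta+n)$, there is a majorant $\bar c^k_t(x)\ge|c^k_t(x,u)|$ satisfying $\mathbb E^k\sum_{s\ge t}\bar c^k_s\le y$. In particular $|\dot V^k|\le y$. By (3) and the Markov property,
$$\mathbb E^k\sum_{s\ge t}\|\dot Q^k_s\|^2_\pi\le\mathbb E^k\Big(\sum_{s\ge t}\bar c_s^k\Big)^2\le2\,\mathbb E^k\sum_{s\ge t}\bar c^k_s\sum_{s'\ge s}\bar c^k_{s'}\le2y^2.\tag{4}$$

The optimality condition for (1) is $\alpha\nabla\nu(\pi)=\mathbb E_\beta Q^k$, up to a constant vector. Differentiate it and pair the result with $\dot\pi$. Since $\dot\beta_k=-\tau\beta_k(\dot V^k-\mathbb E_\beta\dot V)$, Assumption 2 gives
$$\alpha\eta^2\le\mathbb E_\beta\langle\xi,\dot Q^k\rangle_\pi-\tau\operatorname{Cov}_\beta\big(\dot V^k,\langle\xi,Q^k\rangle_\pi\big).\tag{5}$$
By Cauchy–Schwarz,
$$\alpha\eta\le\big(\mathbb E_\beta\|\dot Q^k\|_\pi^2\big)^{1/2}+\tau y\big(\mathbb E_\beta\|Q^k\|^2_\pi\big)^{1/2}.$$
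Take norms, and apply Lemma 2(i) with (4) to the first term and Lemma 2(ii) to the second. This gives
$$\alpha n\le(\sqrt{6e}+\sqrt{11})Ky\le7.5Ky=15A(\delta+n).\qquad∎$$

**Lemma 4.** *Let $\mu=\mathcal B_{\rm prop}(\pi)$ and $\mu'=\mathcal B_{\rm prop}(\pi')$. Let $\hat\mu^k_t$ be the law of an agent who starts from $\mu_0^k$, plays $\pi'$, and moves by the kernels induced by $\mu^k$. If $d_{\rm TV}(\mu_t^k,\hat\mu^k_t)\le\epsilon\lambda^{(t-1)/2}$ for all $k$ and $t\ge1$, then $\|\mu-\mu'\|\le2\epsilon$.*

*Proof.* Let $d_t=d_{\rm TV}(\mu^k_t,\mu_t'^k)$, so that $d_0=0$. The laws $\hat\mu^k$ and $\mu'^k$ come from the same policy and from kernels that differ by at most $\ell d_s$ at time $s$. Hence
$$d_t\le\epsilon\lambda^{(t-1)/2}+\ell\sum_{s<t}d_s.$$
Induction gives $d_t\le\epsilon(2\lambda^{t-1}-\lambda^{(t-1)/2})$ for $t\ge1$, since
$$\ell\sum_{s=1}^{t-1}\big(2\lambda^{s-1}-\lambda^{(s-1)/2}\big)=2(\lambda^{t-1}-1)-(\sqrt\lambda+1)(\lambda^{(t-1)/2}-1)\le2\lambda^{t-1}-2\lambda^{(t-1)/2}.\qquad∎$$

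*Proof of Theorem 1.* If $\alpha\ge45A$, Lemma 3 gives $n\le\delta/2$ for all $\theta$. Fix an admissible kernel. Under $\pi^\theta$, the logarithmic derivative of the probability of a trajectory up to time $t$ is $\sum_{s<t}\xi_s$. This is a martingale with second moment $\mathbb E\sum_{s<t}\eta_s^2\le\lambda^{t-1}n^2$. The law of $X_t$ therefore moves at total-variation speed at most $\frac12\lambda^{(t-1)/2}n$.

Lemma 4 applies with $\epsilon=\delta/4$, so $\mathcal B_{\rm prop}\circ\mathcal B_{\rm opt}$ is a $\frac12$-contraction. Since $\eta\le n$, the map $\mathcal B_{\rm opt}$ is $\frac14$-Lipschitz into $d_\Pi$. Banach's theorem gives uniqueness and the stated rate.

For fictitious play, let $\mathcal N_*$ be $\mathcal N$ formed with $\pi^*$. On differences of policies, use the norm
$$\|d\|_*^2=\mathcal N_*\Big(\sum_ud(u)^2/\pi^*(u)\Big).$$
By the triangle inequality, it suffices to prove $\|\Phi(\pi)-\pi^*\|_*\le0.6\|\pi-\pi^*\|_*$ for every $\pi$. Let $\delta\le1$ be the distance between the profiles of $\pi^*$ and $\pi$.

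*Propagation.* Let $\Lambda_t$ be the likelihood ratio of trajectories under $\pi$ and $\pi^*$, for a common admissible kernel. The function $\varphi(z)=(1-z)^2/(1+z)=z-3+4/(1+z)$ satisfies
$$\varphi(z(1+\zeta))\le\varphi(z)+\varphi'(z)z\zeta+4\zeta^2\qquad(z\ge0,\ \zeta\ge-1).$$
Taking $\zeta=\pi/\pi^*-1$ gives $\mathbb E\varphi(\Lambda_t)\le4\lambda^{t-1}\|\pi-\pi^*\|_*^2$ under $\pi^*$. By Cauchy–Schwarz, $\mathbb E|1-\Lambda_t|\le\sqrt{2\,\mathbb E\varphi(\Lambda_t)}$. Lemma 4 then gives $\delta\le2\sqrt2\,\|\pi-\pi^*\|_*$.

*Best response.* Interpolate from the equilibrium profile at $\theta=0$ to the profile of $\pi$ at $\theta=1$. As $\alpha\ge100A$, Lemma 3 gives $n\le3\delta/17$. We must compare $\mathcal N$ with $\mathcal N_*$.

Fix $a\ge0$ and an admissible $P$. Under $\pi^\theta$, define $g_T=0$, $g_t=a_t+\gamma P^\pi g_{t+1}$ and $B=\max g$. Then
$$\dot g_t=\langle\xi,\gamma Pg_{t+1}\rangle_\pi+\gamma P^\pi\dot g_{t+1},\qquad\|\gamma Pg_{t+1}\|^2_\pi\le\gamma P^\pi g_{t+1}^2-g_t^2+2Ba_t .$$
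The expected discounted sum of the last expression is $2Bg_t-g_t^2\le B^2$. Thus $|\dot g|\le nB$, and Gronwall's inequality yields $\mathcal N_*(a)\le e^{3/17}\mathcal N(a)$ at every $\theta$.

For entropy, $\pi^\theta\propto\exp(\mathbb E_\beta Q^k/\alpha)$. Since $H\le2A$, we have $\pi^\theta/\pi^*\le e^{2H/\alpha}\le e^{0.04}$. Consequently
$$\|\dot\pi\|_*^2\le e^{3/17+0.04}\,n^2\le(\delta/5)^2.$$
Integrating gives $\|\Phi(\pi)-\pi^*\|_*\le\delta/5\le0.6\|\pi-\pi^*\|_*$. ∎

## Appendix B: Proof of Theorem 2

All constructions use entropy regularization, $\mathcal U=\{\pm1\}$ and a uniform prior on $N$ scenarios. Actions matter only at time $0$ and at *start states* $i\in\{1,\dots,N\}$. Elsewhere the best response is uniform. Start states are absorbing after time $0$. We write $m_i$ for the mean action at $i$. Each $i$ is assigned two distinct *inputs* $j,j'\in\{1,\dots,N\}$.

**Lemma 5.** *Suppose that at a start state*
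$$Q^j(u)=C-bu+a,\qquad Q^{j'}(u)=C+bu-a',\qquad Q^k(u)\ge Q^j(u)+S/20\quad(k\ne j,j').$$
*Then, with $s=\tau(a+a')/2$, the mean $m$ of the best response satisfies*
$$\big|\alpha\operatorname{artanh}m-b\tanh(s-\tau bm)\big|\le(N-2)He^{-\tau S/20}.$$

*Proof.* The optimality condition is $\alpha\operatorname{artanh}m=\mathbb E_\beta\big[(Q^k(1)-Q^k(-1))/2\big]$. Conditioned on $k\in\{j,j'\}$, the average equals $b\tanh(s-\tau bm)$. The other scenarios have total weight at most $(N-2)e^{-\tau S/20}$, and the averaged quantity lies in $[-H/2,H/2]$. ∎

**The epidemic game.** Besides the start states, there are states $(i,u,z)$ with $z\in\{0,1\}$. Scenario $k$ puts all mass on start state $k$. Action $u$ at time $0$ moves $i$ to $(i,u,0)$. Afterwards $i$ and $u$ stay fixed, and $z$ changes permanently from $0$ to $1$ with probability $\min(1,\ell\phi(\mu))$ at each step, where
$$\phi(\mu)=\max\{\mu(z=1),\ \mu(u=1)-\tfrac12\}.$$
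The function $\phi$ is $1$-Lipschitz, so the kernel is $\ell$-Lipschitz.

Rewards vanish at time $0$ and at start states. Let $\mu[j]$ be the mass of the states $(j,\cdot,\cdot)$. For $t\ge1$, state $(i,u,z)$ pays
$$\frac R2-\frac R4\big(\mu[j]+\mu[j']\big)+\big(\mu[j]-\mu[j']\big)\Big(g_{i,t}(\mu)-\frac{Ru}{44}\Big),\tag{6}$$
where $g_{i,t}$ is any $L/2$-Lipschitz function with $|g_{i,t}|\le R/16$. The last factor has absolute value at most $R/8$. Hence (6) lies in $[0,R]$ and has Lipschitz constant at most $R/4+R/4+L/2\le L$.

The reward is at most $3R/8$ in scenarios $j,j'$ and equals $R/2$ in all others. Lemma 5 therefore applies with
$$b=S/44,\qquad a=\sum_{t\ge1}g_{i,t}(\mu^j_t),\qquad a'=\sum_{t\ge1}g_{i,t}(\mu^{j'}_t).\tag{7}$$

**Lemma 6.** *Let $t\ge1$. If $m_k\le0$, then $\phi(\mu^k_t)=0$. If $m_k>0$, then $\phi(\mu_t^k)\ge\min\{1/2,\ m_k\lambda^{t-1}/11\}$.*

*Proof.* Let $\epsilon=m_k/2$ and $z_t=\mu_t^k(z=1)$. Then $z_1=0$ and $\phi(\mu^k_t)=\max(z_t,\epsilon)$, which gives the first claim by induction.

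Let $\epsilon>0$. The claim is clear once $z_t=1$. Before that, the odds $o_t=z_t/(1-z_t)$ satisfy
$$1+o_{t+1}=\frac{1+o_t}{1-\ell\max(z_t,\epsilon)},\qquad\text{hence}\qquad o_{t+1}\ge o_t+\ell\max(o_t,\epsilon).$$
Define $\Theta(v)=e^{v-1}$ for $v\le1$ and $\Theta(v)=v$ for $v\ge1$. This function is increasing and convex, so $\Theta(v+\ell\max(v,1))\ge\lambda\Theta(v)$. Therefore
$$\max(o_t/\epsilon,1)\ge\Theta(o_t/\epsilon)\ge\lambda^{t-1}/e.$$
Finally, use $z_t\ge\frac12\min(1,o_t)$ and $4e<11$. ∎

*Proof of Theorem 2.* Take $N=2$, and give both start states the inputs $(1,2)$. Use
$$g=q\pm\min(R/32,\,L\phi/2),\qquad 0\le q\le R/32.$$
Consider policies with $m_1=m_2=m$. In both scenarios $\sum_{t\ge1}g=(T-1)q\pm\Sigma(m)$ for a continuous function $\Sigma$. By Lemma 6, $\Sigma(m)=0$ for $m\le0$, and $\Sigma(m)\ge LGm/22$ for small $m>0$.

We arrange that both best responses have mean $\Gamma\big((T-1)q\pm\Sigma(m)\big)$, where $\Gamma:\mathbb R\to(-1,1)$ is odd, increasing and smooth, and
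$$\Gamma'(0)\,LG/22>1.\tag{8}$$

If $\tau H\ge1$, use the reward (6). Then $\Gamma$ is given by (2) with $b=S/44\le LG/44$. Condition (8) holds when $\alpha<\tau bLG/44=\tau SLG/1936$. Since $\tau S\ge\tau H/2\ge(1+\tau H)/4$, it holds for $\alpha<A/7744$.

If $\tau H<1$, replace (6) by $R/2+ug(\mu)$. Then $\Gamma(a)=\tanh(a/\alpha)$. Since $A\le2LG$, condition (8) holds for $\alpha<A/44$.

For the first game, take the plus sign and $q=0$. The map $m\mapsto\Gamma(\Sigma(m))$ fixes $0$. It exceeds $m$ for small $m>0$, and it is less than $1$ at $m=1$. It therefore has a second fixed point.

For the second game, take the minus sign and a small $q>0$. From $m=0$, FPI moves to $m^+=\Gamma((T-1)q)>0$. By (8), $\Sigma(m^+)>(T-1)q$ when $q$ is small enough. The next iterate is thus negative, and the one after it is $m^+$ again. ∎

## Appendix C: Proof of Theorem 3

In a one-decision game, $\mathcal B_{\rm prop}$ is $1$-Lipschitz, and best responses after time $0$ are constant. Interpolate between two profiles at distance $\delta$, as in Appendix A. At time $0$ we have $|\dot Q^k|\le L(T-1)\delta$.

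Let $z_k$ be the mean of $\dot Q^k$ under $\pi$, and let $d_k=\langle\xi,Q^k\rangle_\pi$. Then $\dot V^k=z_k+d_k$. Completing squares gives
$$-\operatorname{Cov}_\beta(z+d,d)\le\tfrac14\,\mathbb E_\beta z_k^2,\qquad\langle\xi,\dot Q^k\rangle_\pi\le\frac{\eta^2}\tau+\frac\tau4\|\dot Q^k\|^2_\pi .$$
Substituting into (5),
$$(\alpha-1/\tau)\,\eta^2\le\frac\tau4\,\mathbb E_\beta\big[\|\dot Q^k\|_\pi^2+z_k^2\big]\le\frac\tau4L^2(T-1)^2\delta^2 .$$
The policy moves at total-variation speed at most $\eta/2$. Integrating over $\theta$ completes the proof. ∎

## Appendix D: Proof of Theorem 4

An instance of Pure-Circuit consists of nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to every node, subject to the following rules.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
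- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete [Deligkas et al., 2022, Theorem 2.1].

Fix a rational $\kappa>1$ and $h_0>0$. For $\varrho\in[\frac12,1]$ and $h\in[h_0,\infty]$, let $v=F(s)$ solve
$$\varrho h\operatorname{artanh}(v/h)=\tanh(s-v),\tag{9}$$
where $h\operatorname{artanh}(v/h)$ means $v$ if $h=\infty$. Its inverse is $F^{-1}(v)=v+\operatorname{artanh}(\varrho h\operatorname{artanh}(v/h))$. This shows that $F$ is odd, increasing, $1$-Lipschitz, and strictly concave on $[0,\infty)$. Also $|F|<2$ and $F'(0)=1/(1+\varrho)\ge\frac12$.

**Lemma 7.** *There is $\varepsilon_1\in(0,1)$, depending only on $\kappa$ and $h_0$, with the following property. Given a Pure-Circuit instance and rational $\varrho,h$, one can construct in polynomial time $N$ units, each with distinct inputs $j,j'$, a sign $\sigma_i$ and a rational bias $|q_i|\le3\kappa$. Any vector $v$ with*
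$$\big|v_i-F\big(q_i+\kappa\sigma_i(v_j+v_{j'})\big)\big|\le\varepsilon_1\quad\text{for all }i\tag{10}$$
*yields a solution of the instance. The number $N$ is linear in the number of nodes and does not depend on $\varrho,h$. For each $i$, we have $i\notin\{j,j'\}$, and the inputs of $j$ and $j'$ lie outside $\{i,j,j'\}$.*

*Proof.* The map $g(v)=F(2\kappa v)$ has $g'(0)>1$, so it has a unique positive fixed point $v^*<2$. Its iterates from any positive point converge monotonically to $v^*$. Both $g$ and $v^*$ depend continuously on $(\varrho,1/h)$, which ranges over a compact set. By Dini's theorem there is a single $D\ge2$ such that $g^D(F(v^*/2))$ and $g^D(2)$ are always within $v^*/20$ of $v^*$. Choose $\varepsilon_1$ with
$$\varepsilon_1\sum_{d=0}^D(2\kappa)^d\le\min_{\varrho,h}v^*/20.$$

Give every node a ladder with levels $0,\dots,D$ and two units per level. A unit on level $d\ge1$ reads both units on level $d-1$, with $\sigma=1$ and $q=0$. The two units on level $0$ will have a common argument $s$ in (10). The top units are then within $v^*/20$ of $g^D(F(s))$. Hence they have absolute value at most $1.1v^*$ and differ by at most $0.1v^*$. They are at least $0.9v^*$ if $s\ge v^*/2$, and at most $-0.9v^*$ if $s\le-v^*/2$.

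Compute a rational $\hat v$ within $1\%$ of $v^*$, which requires only constant accuracy. Assign a node $1$ if its first top unit is at least $0.89\hat v$, assign it $0$ if that unit is at most $-0.89\hat v$, and assign it $\bot$ otherwise. Note that $0.88v^*\le0.89\hat v\le0.9v^*$.

For a NOR gate, level $0$ of the output reads the first top units of the two inputs, with $s=-\kappa(v_j+v_{j'}+\hat v)$. If both inputs are $0$, then $v_j+v_{j'}\le-1.76v^*$, so $s\ge v^*/2$. If one input is $1$, then $v_j+v_{j'}\ge-0.22v^*$, so $s\le-v^*/2$.

For a PURIFY gate, level $0$ of each output reads both top units of the input. The two outputs use $s_\pm=\kappa(v_j+v_{j'}\pm\hat v)$. At least one of $|s_+|,|s_-|$ is at least $v^*/2$. If the input is $0$ or $1$, then $|v_j+v_{j'}|\ge1.66v^*$, and both outputs copy it.

Every unit reads the previous level modulo $D+1\ge3$, which proves the last claim. ∎

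*Proof of Theorem 4.* In each case the units are the start states, and there is one scenario per unit. We take $T=\lceil C_0\log N\rceil$ for a large constant $C_0$. This makes $T$ exceed any required constant, and makes the error in Lemma 5 smaller than any required constant.

**Common part of cases 1 and 2.** In case 1, put $b_{\max}=S/(4\kappa)$, with a rational $\kappa>1$ such that $\alpha\le\tau b_{\max}^2$ for large $T$. In case 2, put $\kappa=1.05$ and $b_{\max}=S/(300\kappa)$, so that the same inequality holds. Choose a rational $b\in(0,b_{\max}]$ with $\alpha\le\tau b^2\le2\alpha$. Apply Lemma 7 with
$$\varrho=\alpha/(\tau b^2),\qquad h=\tau b,\qquad h_0=\sqrt{\tau\inf\alpha}.$$

We will construct games to which Lemma 5 applies with
$$a=q_i/\tau+2\kappa\sigma_ibm_j,\qquad a'=q_i/\tau+2\kappa\sigma_ibm_{j'}.\tag{11}$$
Put $v_i=hm_i$. Then $s=q_i+\kappa\sigma_i(v_j+v_{j'})$. Dividing the estimate of Lemma 5 by $b\ge h_0/\tau$ gives (9) up to a small error. The difference of the two sides of (9) has slope at least $\frac12$ in $v$. Thus $h$ times the mean of the best response is within $\varepsilon_1/2$ of $F(s)$.

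If $\Delta(\pi)\le\varepsilon_0/\sqrt\alpha$, then $v_i$ differs from this scaled mean by at most $2h\Delta(\pi)\le2\sqrt{2\tau}\,\varepsilon_0$. So (10) holds for a small enough $\varepsilon_0$.

**Case 1.** Scenario $k$ puts all mass on start state $k$. Action $u$ moves $i$ to an absorbing state $(i,u)$. Let $\mu[k]=\mu(k,1)+\mu(k,-1)$, and let $\operatorname{clip}$ denote truncation to $[-\frac18,\frac18]$. For the state $(i,u)$, put
$$y_k(\mu)=\frac{q_i/\tau-bu}{S}+\operatorname{clip}\Big(\frac{2\kappa\sigma_ib}{S}\big(2\mu(k,1)-1\big)\Big).$$
Since $4\kappa b\le S$, this function is $1$-Lipschitz, and $|y_k|\le0.4$ for large $T$. At times $t\ge1$, state $(i,u)$ pays
$$R\min\Big\{\max\big(1-\mu[j],\ \tfrac12+y_j(\mu)\big),\ \max\big(1-\mu[j'],\ \tfrac12-y_{j'}(\mu)\big)\Big\}.$$
All other rewards are zero. Assumption 1 holds with $L=R$.

The reward equals $R(\frac12+y_j)$ in scenario $j$, $R(\frac12-y_{j'})$ in scenario $j'$, and $R$ otherwise. Hence Lemma 5 applies, and (11) holds whenever the truncation is inactive.

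Whether or not it is active, the estimates of the common part give $|v_k|\le\sup|F|+\varepsilon_1\le3$ at an approximate equilibrium. In scenario $k\in\{j,j'\}$, the argument of $\operatorname{clip}$ in $y_k$ then has absolute value $2\kappa|v_k|/(\tau S)$. This is less than $\frac18$ for large $T$, so (11) holds.

**Case 2.** Add absorbing states $k^\circ$ and $(k,\pm1)$ for each unit $k$. Scenario $k$ puts mass $\frac13$ on start state $k$ and mass $\frac23$ on $k^\circ$. For unit $i$, put
$$p_u=\frac{3(bu-q_i/\tau)}{2S},\qquad\zeta=\frac{300\kappa\sigma_ib}{S}.$$
Then $|\zeta|\le1$, and $|p_u|\le1/150$ for large $T$. Action $u$ at $i$ has the following transitions, where $z=\pm1$.

| Destination | $j^\circ$ | $j'^\circ$ | $(i,u)$ | $(j,z)$ | $(j',z)$ |
|---|---|---|---|---|---|
| Probability | $\frac15+p_u$ | $\frac15-p_u$ | $\frac15$ | $\frac{1-z\zeta}{10}$ | $\frac{1+z\zeta}{10}$ |

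In scenario $j$ at times $t\ge1$, the state $j^\circ$ has mass $\frac23$ and the state $(j,z)$ has mass $(1+zm_j)/30$. The other destinations of $i$ are empty, by the last claim of Lemma 7. The same description holds for $j'$. The expected mass at the destination of $i$ is therefore
$$\frac23\Big(\frac15+p_u\Big)+\frac{1-\zeta m_j}{150}\ \text{ in scenario }j,\qquad\frac23\Big(\frac15-p_u\Big)+\frac{1+\zeta m_{j'}}{150}\ \text{ in scenario }j'.$$
The action values equal $RT$ minus $S$ times these quantities, which gives (11).

In any other scenario, every destination of $i$ has mass at most $\frac13(\frac15+\frac1{150})$. This is at least $0.06$ below the expected mass in scenario $j$. The reward at time $0$ differs by at most $R/3$. The margin in Lemma 5 is thus at least $0.06S-R/3\ge S/20$ for large $T$.

**Case 3.** Use the epidemic game with two units per circuit node. Both units of a NOR output read the first units of its two input nodes, with $(\sigma,q)=(-1,\frac14)$. The units of the two outputs of a PURIFY gate read both units of its input, with $(\sigma,q)=(1,\frac14)$ and $(1,\frac34)$ respectively.

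Let $d=\lceil128/(\tau R)\rceil$. During the last $d$ steps, set
$$g_{i,t}=\sigma_i\frac R{16}\big(\min(1,2\phi)-q_i\big),$$
and set $g_{i,t}=0$ earlier. Let $x_k\in[0,1]$ be the average of $\min(1,2\phi(\mu_t^k))$ over these steps. By Lemma 6, $x_k=0$ if $m_k\le0$, and $x_k=1$ if $m_k\ge\bar m:=6\lambda^{d+1-T}$. By (7),
$$s=\sigma_i\frac{\tau Rd}{16}\Big(\frac{x_j+x_{j'}}2-q_i\Big),\qquad\frac{\tau Rd}{16}\ge8.$$

We claim that $s\ge2$ forces the mean $m$ of the best response to be at least $2\bar m$. Otherwise $\tau bm\le1$ for large $T$, and Lemma 5 gives
$$b/2\le\alpha\operatorname{artanh}m\le3\alpha\bar m\le3cA\bar m .$$
Here $b=R(T-1)/44$, while $A\bar m=O(T)$ with a constant depending only on $\tau,R,\ell$. This is a contradiction for small $c$. By symmetry, $s\le-2$ forces $m\le-2\bar m$.

Let $\Delta(\pi)\le\lambda^{-T}\le\bar m/2$. Assign a node $1$ if both of its units have $m_i\ge\bar m$, assign it $0$ if both have $m_i\le0$, and assign it $\bot$ otherwise. By the claim, a node is $1$ if its $s$ is at least $2$, and it is $0$ if its $s$ is at most $-2$.

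Write $\bar x=(x_j+x_{j'})/2$. At a NOR gate, two inputs equal to $0$ give $\bar x=0$ and $s\ge2$. An input equal to $1$ gives $\bar x\ge\frac12$ and $s\le-2$. At a PURIFY gate, $\bar x\ge\frac12$ makes the first output $1$, and $\bar x\le\frac12$ makes the second output $0$. If the input is $0$ or $1$, then $\bar x$ equals it and both outputs copy it. All gates are therefore satisfied. ∎
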